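\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\diam}{\operatorname{diam}}

\title{A short proof of posterior recovery of communities\\
in sparse planted bi-section models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theorem of Kleijn and van Waaij on exact posterior recovery in the
planted bi-section model is given a short, self-contained proof. Posterior
weights are bounded by their square roots, an exponential is bounded by its
chord, and a geometric series remains. No test functions are needed and no
distinction is made between small and large errors. The same inequality
holds for all edge probabilities and also gives almost-exact recovery, with
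twice the original exponent in the error rate. Frequentist coverage of
(enlarged) credible sets is then derived without remote contiguity.
\end{abstract}

\section{Community recovery and the posterior distribution}
\label{sec:intro}

Community detection is the problem of reconstructing a hidden partition of
the vertices of a graph from its edges. Its standard setting is the
stochastic block model \citep{Holland83,Abbe18}, whose most symmetric
instance is the \emph{planted bi-section model}: $2n$ vertices form two
communities of size $n$, and pairs of vertices are joined independently,
with probability $p_n$ inside a community and $q_n$ across.

The limits of recovery in this model are known \citep{Abbe16,Mossel16}. All
but a vanishing fraction of the vertices can be classified correctly
precisely when
\begin{equation}
  \label{eq:weak}
  \frac{n(p_n-q_n)^2}{p_n+q_n}\to\infty,
\end{equation}
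provided $p_n,q_n$ stay away from one. If $p_n=a_nn^{-1}\log n$ and
$q_n=b_nn^{-1}\log n$, with $a_n,b_n$ bounded away from zero and infinity,
then all vertices can be classified correctly precisely when
\begin{equation}
  \label{eq:mns}
  (a_n+b_n-2\sqrt{a_nb_n}-1)\log n+\tfrac12\log\log n\to\infty.
\end{equation}

\citet{KvW18}, cited below as KvW, study the posterior for the uniform
prior. Their main recovery theorem (theorem~3.1) states that the posterior
mass of the true partition tends to one in probability if
$p_n,q_n=O(n^{-1/2})$ and
\begin{equation}
  \label{eq:kvw}
  (a_n+b_n-2\sqrt{a_nb_n}-1)\log n\to\infty.
\end{equation}
They also prove a theorem on almost-exact recovery and show how credible
sets give rise to confidence sets.

Their proof, like the earlier analyses of maximum likelihood, leads to a sum
of the form
\begin{equation}
  \label{eq:sum}
  \sum_{1\le k\le n/2}\binom nk^2\rho_n^{4k(n-k)},
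\end{equation}
where $\rho_n$ is the Hellinger affinity of the two edge distributions. The
difficulty is that the exponent is not linear in $k$. Replacing $n-k$ by
$n/2$ is quick, but costs a factor two in the threshold, as it does in
\citet[theorem~4.1]{KvW21}. To keep the right constant, KvW cut the sum at a
point that depends on the margin in \eqref{eq:kvw} and treat the two parts
by different methods. For almost-exact recovery they make a third estimate,
using Stirling's formula. \citet[theorem~2]{Abbe16} compare $\log k$ with
$(k/n)\log n$, uniformly in $k$ for large $n$, and then bound an auxiliary
series. Their theorem, like corollary~3.1 of \citet{Jog15}, concerns maximum
likelihood at a fixed distance above the threshold. To reach \eqref{eq:sum}
from the posterior, KvW construct likelihood-ratio tests, bound their
errors, combine them and apply a general inequality of \citet{Kleijn21}.
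(For posterior recovery in more general block models, see \citet{Zhuo18}.)

The main purpose of this paper is to remove these steps. The inequality
$u\le\sqrt u$ on $[0,1]$ leads from the posterior to \eqref{eq:sum} at once.
This device is not new: it underlies the Bhattacharyya bound, and
\citet{Walker04} uses square roots to prove posterior consistency without
tests. Our contribution is the treatment of the sum. \emph{The convex
function $k\mapsto\rho_n^{2(n-k)}$ lies below its chord over $[0,n/2]$, and
the linear term of the chord cancels the factor $n/k$ that comes from the
binomial coefficient.} All of \eqref{eq:sum} is then dominated by one
geometric series, for every $n$ and without loss in the threshold. We know
of no earlier use of this step for the present problem.

Section~\ref{sec:model} describes the model and proves this bound,
section~\ref{sec:recovery} reads off both recovery theorems, and
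section~\ref{sec:uq} turns to credible sets. Section~\ref{sec:disc}
discusses the scope of the argument. No proof below relies on a cited
result.

\section{The planted bi-section model and a bound for its posterior}
\label{sec:model}

In this section we fix notation and prove the single inequality from which
the recovery theorems follow.

\subsection{Model and metric}

For $n\ge2$, let $\Theta_n$ be the set of unordered partitions of
$\{1,\dots,2n\}$ into two communities of size $n$. Under $P_\theta$,
$\theta\in\Theta_n$, the graph $X^n=(X_{ij})_{i<j}$ consists of independent
Bernoulli variables, with mean $p_n\in[0,1]$ if $i$ and $j$ share a
community and mean $q_n\in[0,1]$ otherwise. We write $f_\theta$ for the
probability mass function of $X^n$ and $P_\theta Y$ for the expectation of
$Y$. The true partition $\theta_0=\theta_{0,n}$ is arbitrary.

Let $k(\theta,\eta)$ be the least number of exchanges of two vertices that
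turns $\theta$ into $\eta$. This is a metric, and it is at most $n/2$
because the communities are unlabelled. Put
$V_{n,k}=\{\theta:k(\theta,\theta_0)=k\}$. Each $\theta\in V_{n,k}$ arises
by moving $k$ vertices from each community of $\theta_0$ to the other, so
for $k\ge1$,
\begin{equation}
  \label{eq:count}
  |V_{n,k}|\le\binom nk^2\le\Bigl(\frac{en}{k}\Bigr)^{2k}.
\end{equation}
We say that $\theta$ \emph{changes} a pair of vertices if the pair shares a
community under exactly one of $\theta$ and $\theta_0$. This happens when
exactly one of the two vertices is moved. Hence $\theta\in V_{n,k}$ changes
$2k(2n-2k)=4k(n-k)$ pairs. Half of these lie within the communities of
$\theta_0$ and half lie across.

\subsection{Posterior and affinity}

The uniform prior $\Pi$ on $\Theta_n$ has the posterior
\[
  \Pi(\theta\mid X^n)
    =\frac{f_\theta(X^n)}{\sum_{\eta\in\Theta_n}f_\eta(X^n)},
\]
which is defined $P_{\theta_0}$-almost surely. The Hellinger affinity of the
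two edge distributions and its $n$-th power are denoted
\[
  \rho_n=\sqrt{p_nq_n}+\sqrt{(1-p_n)(1-q_n)},\qquad h_n=\rho_n^n.
\]
Since $2(1-\rho_n)=(\sqrt{p_n}-\sqrt{q_n})^2+(\sqrt{1-p_n}-\sqrt{1-q_n})^2$
and $\rho_n\le e^{-(1-\rho_n)}$,
\begin{equation}
  \label{eq:h}
  h_n^2\le e^{-n(\sqrt{p_n}-\sqrt{q_n})^2}.
\end{equation}

\subsection{A geometric bound for the posterior}

\begin{lemma}
\label{lem:main}
Let $m\ge1$ and $r=e\,(nh_n^2/m+2h_n)$. If $r<1$, then
\[
  P_{\theta_0}\Pi\bigl(k(\theta,\theta_0)\ge m\bigm|X^n\bigr)
    \le\frac{r^{2m}}{1-r^2}.
\]
\end{lemma}

\begin{proof}
Let $m\le k\le n/2$ and $\theta\in V_{n,k}$. Almost surely,
$\Pi(\theta\mid X^n)\le\Pi(\theta\mid X^n)^{1/2}
\le(f_\theta/f_{\theta_0})^{1/2}(X^n)$, so
\[
  P_{\theta_0}\Pi(\theta\mid X^n)
    \le\sum_x\sqrt{f_\theta(x)f_{\theta_0}(x)}=\rho_n^{4k(n-k)}.
\]
Here the sum factorizes over pairs of vertices: a changed pair contributes
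$\rho_n$ and any other pair contributes $1$. With $t=2k/n\in[0,1]$,
convexity of $s\mapsto h_n^s$ on $[1,2]$ gives
\begin{equation}
  \label{eq:chord}
  \rho_n^{2(n-k)}=h_n^{2-t}\le(1-t)h_n^2+t\,h_n\le h_n^2+\frac{2k}{n}h_n.
\end{equation}
Together with \eqref{eq:count}, this yields
\[
  P_{\theta_0}\Pi(V_{n,k}\mid X^n)
    \le\Bigl(\frac{en}{k}\,\rho_n^{2(n-k)}\Bigr)^{2k}
    \le\Bigl(\frac{enh_n^2}{k}+2eh_n\Bigr)^{2k}\le r^{2k}.
\]
Sum over $k\ge m$.
\end{proof}

\section{Exact and almost-exact recovery from one inequality}
\label{sec:recovery}

The two forms of recovery correspond to the choices $m=1$ and $m=k_n$ in
lemma~\ref{lem:main}.

\subsection{Exact recovery}

The following is theorem~3.1 of KvW, without the assumption
$p_n,q_n=O(n^{-1/2})$.

\begin{theorem}
\label{thm:exact}
Let $p_n=a_nn^{-1}\log n$ and $q_n=b_nn^{-1}\log n$ satisfy \eqref{eq:kvw},
or more generally let $nh_n^2\to0$. Then
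$\Pi(\theta_{0,n}\mid X^n)\to1$ in $P_{\theta_{0,n}}$-probability, for every
sequence $\theta_{0,n}\in\Theta_n$.
\end{theorem}

\begin{proof}
By \eqref{eq:h}, $nh_n^2\le\exp(-(a_n+b_n-2\sqrt{a_nb_n}-1)\log n)$, so
\eqref{eq:kvw} implies $nh_n^2\to0$. In lemma~\ref{lem:main} with $m=1$ we
then have $r\to0$, and so
$P_{\theta_0}\Pi(\theta\ne\theta_0\mid X^n)\to0$.
\end{proof}

\begin{corollary}
Under the same conditions, the maximum-likelihood estimator, which is also
the posterior mode, equals $\theta_{0,n}$ with probability tending to one.
\end{corollary}

\begin{proof}
A partition with posterior mass above $1/2$ is the unique maximizer of
$\theta\mapsto f_\theta(X^n)$.
\end{proof}

\subsection{Almost-exact recovery}

\begin{theorem}
\label{thm:almost}
If $k_n\ge1$ and $nh_n^2/k_n\to0$, then
$\Pi(k(\theta,\theta_{0,n})\ge k_n\mid X^n)\to0$ in
$P_{\theta_{0,n}}$-probability.
\end{theorem}

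\begin{proof}
The set in question is empty if $k_n>n/2$, so we may assume $k_n\le n/2$.
Then $h_n^2\le nh_n^2/k_n\to0$, and $r\to0$ in lemma~\ref{lem:main} with
$m=k_n$.
\end{proof}

Theorem~3.3 of KvW has the same conclusion under the condition
\[
  \frac{n}{k_n}\Bigl(1-p_n-q_n+2p_nq_n
    +2\sqrt{p_n(1-p_n)q_n(1-q_n)}\Bigr)^{n/2}=\frac{nh_n}{k_n}\to0,
\]
which is more restrictive because $h_n\le1$. For instance, let $a_n=a$ and
$b_n=b$, with $s=(\sqrt a-\sqrt b)^2\in(0,1)$. Then $h_n\sim n^{-s/2}$, so
their condition asks for $k_n\gg n^{1-s/2}$, whereas $k_n\gg n^{1-s}$
suffices here. The error fraction $h_n^2$ has the minimax exponent found by
\citet{Zhang16}.

\begin{corollary}
If \eqref{eq:weak} holds, or if $n(1-\rho_n^2)\to\infty$, then the
conclusion of theorem~\ref{thm:almost} holds for some $k_n=o(n)$.
\end{corollary}

\begin{proof}
Either condition gives $h_n\to0$: the first by \eqref{eq:h} and
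$(\sqrt{p_n}+\sqrt{q_n})^2\le2(p_n+q_n)$, the second by
$h_n^2\le e^{-n(1-\rho_n^2)}$. Take $k_n=\lfloor nh_n\rfloor+1$.
\end{proof}

\section{Uncertainty quantification with credible sets}
\label{sec:uq}

A \emph{credible set} of level $c$ is a set $D_n=D_n(X^n)\subset\Theta_n$
with $\Pi(D_n\mid X^n)\ge c$. Fix integers $k_n\ge0$. Let $C_n$ be the
\emph{$k_n$-enlargement} of $D_n$, that is, the set of partitions within
distance $k_n$ of $D_n$, and let
$B_n=\{\theta:k(\theta,\theta_0)\le k_n\}$. Both results of this section
start from the equivalence
\begin{equation}
  \label{eq:miss}
  \theta_0\notin C_n\quad\Longleftrightarrow\quad B_n\cap D_n=\varnothing.
\end{equation}

\subsection{Coverage when the posterior concentrates}

For completeness we give the argument of KvW (theorems~4.1 and~4.2), in
finite-sample form as in \citet[lemma~5.3]{KvW21}. Write
$\epsilon_n=P_{\theta_0}\Pi(\Theta_n\setminus B_n\mid X^n)$.

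\begin{theorem}
If $D_n$ has level $c_n>0$, then
$P_{\theta_0}(\theta_0\notin C_n)\le\epsilon_n/c_n$. If moreover $c_n<1$ and
$D_n$ has minimal diameter among the sets of level $c_n$, then
$\diam D_n\le2k_n$ and $\diam C_n\le4k_n$ with probability at least
$1-\epsilon_n/(1-c_n)$.
\end{theorem}

\begin{proof}
By \eqref{eq:miss}, $\theta_0\notin C_n$ implies
$\Pi(\Theta_n\setminus B_n\mid X^n)\ge c_n$, so Markov's inequality gives
the first claim. It also shows that $B_n$ has posterior mass at least $c_n$
with probability at least $1-\epsilon_n/(1-c_n)$. On that event
$\diam D_n\le\diam B_n\le2k_n$, and enlargement adds at most $2k_n$.
\end{proof}

By theorem~\ref{thm:almost}, $\epsilon_n\to0$ whenever
$nh_n^2/(k_n+1)\to0$. In particular, under \eqref{eq:kvw} we may take
$k_n=0$: credible sets whose levels stay away from zero then have coverage
tending to one. The statement on diameters does need an upper restriction on
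$c_n$, since for $0<p_n,q_n<1$ the only set of level one is $\Theta_n$.

\subsection{Coverage without concentration}

KvW also obtain coverage when recovery fails, provided that the credible
level is close enough to one. We keep the averaging and symmetry argument of
their lemma~4.4. A pointwise comparison of likelihoods and Chebyshev's
inequality take the place of remote contiguity, the central limit theorem
and Prokhorov's theorem.

Let $p_n,q_n\in(0,1)$ be distinct. Let $\alpha_n$ be the average of
$2k(\theta,\theta_0)(n-k(\theta,\theta_0))$ over $\theta\in B_n$, and put
\[
  \lambda_n=\log\frac{p_n(1-q_n)}{q_n(1-p_n)},\qquad
  \kappa_n=\alpha_n\lambda_n(p_n-q_n)\ge0.
\]

\begin{theorem}
\label{thm:direct}
If $D_n$ has level $1-\gamma_n$, then for every $A>1$,
\begin{equation}
  \label{eq:direct}
  P_{\theta_0}(\theta_0\notin C_n)
  \le\frac{\gamma_ne^{A\kappa_n}}{\Pi(B_n)}
   +\frac{p_n(1-p_n)+q_n(1-q_n)}{(A-1)^2\,n(n-1)(p_n-q_n)^2}.
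\end{equation}
For $k_n=0$ the second term may be omitted.
\end{theorem}

\begin{proof}
Let $W=|B_n|^{-1}\sum_{\theta\in B_n}\log(f_{\theta_0}/f_\theta)$. Suppose
that $\theta_0\notin C_n(x)$ and $W(x)\le A\kappa_n$. By \eqref{eq:miss},
$\Pi(B_n\mid x)\le\gamma_n$, so the inequality between geometric and
arithmetic means gives
\[
  e^{-A\kappa_n}f_{\theta_0}(x)\le e^{-W(x)}f_{\theta_0}(x)
  \le\frac1{|B_n|}\sum_{\theta\in B_n}f_\theta(x)
  \le\frac{\gamma_n}{|B_n|}\sum_{\theta\in\Theta_n}f_\theta(x).
\]
Summation shows that these graphs $x$ have total probability at most
$\gamma_ne^{A\kappa_n}|\Theta_n|/|B_n|$, which is the first term of
\eqref{eq:direct}.

It remains to bound $P_{\theta_0}(W>A\kappa_n)$. This probability is zero if
$k_n=0$, so let $k_n\ge1$. Each $\theta$ changes equally many pairs within
and across the communities of $\theta_0$. Therefore
$\log(f_{\theta_0}/f_\theta)=\lambda_n(S_\theta-T_\theta)$, where $S_\theta$
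and $T_\theta$ count the edges among the changed pairs of these two kinds.
The vertex permutations that fix $\theta_0$ preserve $B_n$, and they act
transitively on the $n(n-1)$ pairs within and on the $n^2$ pairs across.
Pairs of the same kind thus have equal weight in $W$, whence
\[
  W=\alpha_n\lambda_n(\bar S-\bar T),
\]
with $\bar S$ and $\bar T$ the observed edge frequencies within and across.
So $W$ has mean $\kappa_n>0$ and variance at most
$\alpha_n^2\lambda_n^2\bigl(p_n(1-p_n)+q_n(1-q_n)\bigr)/(n(n-1))$.
Chebyshev's inequality gives the second term.
\end{proof}

For $k_n=0$ the bound reads $\gamma_n|\Theta_n|$, as in proposition~4.3 of
KvW. Their theorem~4.5 assumes that $\gamma_n/\Pi(B_n)=o(e^{-A\kappa_n})$
for some $A>1$, and that
\[
  \sqrt{p_n(1-p_n)}+\sqrt{q_n(1-q_n)}=o\bigl(n|p_n-q_n|\bigr),
\]
which holds in particular if $n|\sqrt{p_n}-\sqrt{q_n}|\to\infty$. These two
assumptions send the two terms of \eqref{eq:direct} to zero, so that theorem
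follows. Its further assumption $p_n-q_n=o(n^{-1})$ is not needed.

\section{Conclusions and further remarks}
\label{sec:disc}

Exact and almost-exact posterior recovery are two cases of one finite-sample
inequality, and both conditions can be read from its ratio
$r=e(nh_n^2/m+2h_n)$. The second term is small as soon as almost-exact
recovery is possible. The first is small when $m$ is large compared with
$nh_n^2$, and for $m=1$ this is what \eqref{eq:kvw} ensures.

Equal community sizes are not essential. Take $N$ vertices and the uniform
prior on all partitions into at most two communities, as in \citet{KvW21}.
For $1\le k\le N/2$, at most $\binom Nk$ partitions arise from the true one
by moving $k$ vertices, and each of them changes $k(N-k)$ pairs. The chord
bound $\rho^{N-k}\le\rho^N+(2k/N)\rho^{N/2}$, with $\rho$ the affinity,
shows that their expected posterior mass is at most
\[
  \binom Nk\rho^{k(N-k)}\le\bigl(eN\rho^N+2e\rho^{N/2}\bigr)^k.
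\]
Exact recovery therefore holds if $N\rho^N\to0$, where theorem~4.1 of that
paper requires $N\rho^{N/2}\to0$. The factor two lost there is thus not a
price for unknown community sizes.

Like the theorem of KvW, theorem~\ref{thm:exact} does not capture the term
$\frac12\log\log n$ in \eqref{eq:mns}. No better estimate of \eqref{eq:sum}
could supply it. The first term of that sum is
$n^2\rho_n^{4(n-1)}\ge(nh_n^2)^2$, so the sum tends to zero only if
$nh_n^2\to0$, and the proof of lemma~\ref{lem:main} shows that this is also
sufficient.

\end{document}
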